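\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Unstable Limits of Partition Averaging in Bayesian Nonparametric Covariate-Dependent Directed Cyclic Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A linear gene regulatory network with feedback describes an equilibrium only when its coefficient matrix is stable. The BNP-DCGx model of Dawn and Ni makes every posterior draw of a spatially varying network stable, and estimates the network by averaging the draws. We show that the guarantee does not extend to this average, even asymptotically and even when one stable network generates all the data. For data from finitely many clusters in general position, with Gaussian covariates and Laplace noise, we find the exact limit of the posterior mean. The posterior mean is consistent when the true cycles are disjoint, and hence for two genes. For three or more genes, the limit can have arbitrarily large spectral radius while the truth has arbitrarily small spectral radius. This remains so when the coefficient prior is replaced by any density with finite mean that is continuous and positive on the matrices with a given stability margin and zero elsewhere. Under the original prior, a nilpotent network on $p$ genes with coefficients in $\{-1,0,1\}$ can have a limit of spectral radius at least $p/(10\log p)$ for large $p$, whereas $p-1$ is an upper bound for such coefficients. The proof rests on an inequality that recovers the components of a Laplace mixture although the family of all such mixtures is not identifiable.

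\vspace{5pt}
\noindent\textbf{Keywords:} Directed cyclic graphs; Partition averaging; Stability; Dirichlet process mixtures; Posterior asymptotics
\end{abstract}

\section{Introduction}

Genes regulate one another through feedback loops, and spatial transcriptomics makes it possible to ask how these loops change across a tissue. A natural description is a linear structural equation model (SEM) whose coefficient matrix $B(x)$ depends on the location $x$. To read the model as the equilibrium of a regulatory process, one needs $B(x)$ to be stable, which requires spectral radius at most one. An estimate that violates this condition loses that interpretation.

\citet{dawn} addressed the constraint with BNP-DCGx, which attaches a stable matrix to each cluster of a covariate-dependent random partition \citep{muller}. They proved that a posterior predictive draw of $B(x)$ is stable with probability one, and they gave a prior support theorem for H\"older functions. The smooth function that they report is the posterior mean of $B(x)$, computed by \emph{partition averaging} (their Section 3.2). We ask how far the stability guarantee extends to this estimator. Stable matrices do not form a convex set, since every zero-diagonal matrix is the midpoint of two strictly triangular ones; see \citet{wu} for the analogous difficulty in averaging acyclic graphs. Non-convexity alone does not answer the question. If the same very stable network operates at every location, one would expect the posterior to concentrate there and its mean to become stable.

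The obstacle comes from identifiability. \citet{lacerda} showed that non-Gaussian noise determines a cyclic SEM up to a permutation of its equations. They proved that stability singles out one permutation when the cycles are disjoint, and noted that several can be stable otherwise. Later work studies disjoint cycles \citep{drton}, local discovery \citep{dai}, identification under bounds on cycle products \citep{backshift}, and features shared by all permutations \citep{madaleno}. These results concern a single SEM and do not describe the posterior of a mixture of SEMs.

Existing theory for mixtures does not describe it either. For undirected graphs, \citet{niu} studied partition averaging, with contraction results for the conditional density. Results on mixing measures require an identifiable family of mixtures \citep{nguyen}, and for Laplace kernels they treat a known or a shared scale \citep{gao,bariletto}. In BNP-DCGx every cluster has its own scales, and a Laplace law is exactly a mixture of narrower Laplace laws. Convergence of the density therefore does not, by itself, imply convergence of the cluster parameters.

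In this article, we determine the frequentist limit of partition averaging for data from finitely many clusters in general position (Theorem~\ref{thm:limit}). Each true matrix is replaced in the limit by an explicit weighted average of its stable equivalents. To our knowledge, this is the first posterior limit theorem for the model. We then construct networks whose limits are far from stable. Three genes suffice to make the spectral radius arbitrarily large, for every coefficient prior in a broad class (Theorem~\ref{thm:three}). With coefficients in $\{-1,0,1\}$ and the original prior, the spectral radius comes within a logarithmic factor of its largest possible value (Theorem~\ref{thm:unit}). The proposition of \citet{dawn} about individual draws is correct. Our results show that it has no counterpart for the posterior mean.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:limit} states the limit theorem, Section~\ref{sec:examples} gives the constructions, and Section~\ref{sec:disc} discusses their scope. The theorems are proved in the Appendix.

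\section{The Model}\label{sec:model}

\subsection{Notation and Sampling Distribution}

There are $p\ge2$ genes and $q\ge1$ covariates. We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_1$ for the $\ell^1$ norm of a vector or the $L^1$ norm of a function. Coefficient matrices have zero diagonal, and $B_{ij}\ne0$ encodes the arrow $j\to i$. A matrix $B$ is \emph{stable} if $\rho(B)\le1$ and $1$ is not an eigenvalue. We will often use
\begin{equation}\label{eq:det}
\rho(B)\le1\quad\Longrightarrow\quad 0\le\det(I-B)\le2^p .
\end{equation}

Within a cluster, $Y=M+BY+E$, where the $E_j$ are independent centered Laplace variables with variances $\sigma_j$. For $\theta=(B,M,\sigma)$ with $W=I-B$ invertible, put
\[
\kappa_j=\sqrt{2/\sigma_j},\qquad A=\diag(\kappa)W,\qquad v=W^{-1}M .
\]
Then $Y=v+A^{-1}Z$, where $Z$ has independent standard Laplace coordinates, and $Y$ has density
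\begin{equation}\label{eq:f}
f_\theta(y)=2^{-p}|\det A|\exp\{-\|A(y-v)\|_1\}.
\end{equation}

A permutation $\pi$ of $\{1,\dots,p\}$ is \emph{admissible} if its \emph{pivots} $d_j=W_{\pi(j)j}$ are all nonzero. Solving equation $\pi(j)$ for gene $j$ gives the \emph{equivalent} parameter $\theta^\pi=(B^\pi,M^\pi,\sigma^\pi)$, where
\[
(I-B^\pi)_{j\cdot}=W_{\pi(j)\cdot}/d_j,\qquad M^\pi_j=M_{\pi(j)}/d_j,\qquad \sigma^\pi_j=\sigma_{\pi(j)}/d_j^2 .
\]
It satisfies $f_{\theta^\pi}=f_\theta$ and
\begin{equation}\label{eq:detpi}
\det(I-B^\pi)=\det W/\varepsilon_\pi,\qquad \varepsilon_\pi=\sgn(\pi)\prod_jd_j .
\end{equation}

\subsection{Prior Distributions}

As in \citet{dawn}, we take $M\sim N_p(0,\lambda I)$ and $\sigma_j\sim\mathrm{IG}(a_\sigma,b_\sigma)$. The covariate parameter $\Psi=(\mu,\Lambda)$ has $\Lambda\sim\mathrm{IW}(q,I)$ and $\mu\mid\Lambda\sim N_q(0,\omega\Lambda)$. The variables $B,M,\sigma_1,\dots,\sigma_p,\Psi$ are independent, and $H$ denotes the law of $\vartheta=(\theta,\Psi)$. All hyperparameters are arbitrary fixed positive numbers. For $B$ we allow a general density $u$.

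\begin{assumption}\label{as:prior}
For some $r\in(0,1]$, the density $u$ is continuous and positive on $\{\rho(B)<r\}$ and vanishes elsewhere. Moreover, $\int\|B\|u(B)\,dB<\infty$.
\end{assumption}

The set $\{\rho(B)=r\}$ is Lebesgue null because it meets each ray from the origin at most once. Taking $r<1$ imposes a stability margin.

The original choice is the stable spike-and-slab (SSS) prior with its cascade of hyperpriors. Its normalizing factors cancel, so it can be described as follows. Draw $\eta$ from an inverse-gamma law and indicators $\gamma_{ij}$ from a beta-Bernoulli law. Given these, draw independent centered normal entries $B_{ij}$, with variance $\eta$ if $\gamma_{ij}=1$ and $\nu_0\eta$ otherwise, where $0<\nu_0\le1$. Finally, condition the joint law on $B$ being stable.

\begin{proposition}\label{prop:sss}
The SSS prior satisfies Assumption~\ref{as:prior} with $r=1$. Two matrices of spectral radius less than one have the same SSS density if their off-diagonal entries are rearrangements of each other.
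\end{proposition}

\begin{proof}
Before conditioning, the density of $B$ is positive and symmetric in the entries. It is continuous by dominated convergence, since $1/\eta$ has moments of all orders. It remains to bound the mean. Stability implies $|\tr B^2|\le p$, and $\tr B^2=2\sum_{i<j}B_{ij}B_{ji}$. Given all other variables, this confines $B_{ji}$ to an interval of length $p/|B_{ij}|$. The conditional density of $B_{ji}$ is at most $(\nu_0\eta)^{-1/2}$. Hence, before conditioning, $\E[|B_{ij}|\,1\{B\text{ stable}\}]\le p\,\E(\nu_0\eta)^{-1/2}<\infty$.
\end{proof}

\subsection{Partition Averaging}

We use the Dirichlet process form of BNP-DCGx noted in Section 2.3 of \citet{dawn}. Let $G=\sum_{\ell\ge1}w_\ell\delta_{\vartheta_\ell}\sim\mathrm{DP}(\alpha H)$, where the $\vartheta_\ell$ are independent draws from $H$ and the $w_\ell$ come from independent $\mathrm{beta}(1,\alpha)$ stick-breaking fractions \citep{sethuraman}. Given $G$, the observations $O_i=(X_i,Y_i)$ are independent with density
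\[
F_G=\int F_\vartheta\,dG(\vartheta),\qquad F_\vartheta(x,y)=N(x\mid\Psi)f_\theta(y).
\]
Conditioning on the covariates gives their product partition model. Let $\E_n$ denote posterior expectation given $O_1,\dots,O_n$. For a function $\varphi$ of the coefficient matrix, the posterior mean of $\varphi(B(X_{n+1}))$ at $X_{n+1}=x$ is
\begin{equation}\label{eq:est}
\widehat\varphi_n(x)=\frac{\E_n\int\varphi(B)N(x\mid\Psi)\,dG}{\E_n\int N(x\mid\Psi)\,dG}.
\end{equation}
The choice $\varphi(B)=B$ gives the partition averaging estimator $\widehat B_n(x)$.

\section{Large-Sample Limit}\label{sec:limit}

We now let the data come from a fixed distribution with finitely many clusters, as in the first simulation of \citet{dawn}.

\begin{assumption}\label{as:truth}
The $O_i$ are independent with density $F_0(x,y)=\sum_{k=1}^Lw_k^0N(x\mid\Psi_k^0)f_{\theta_k^0}(y)$, where all $w_k^0>0$. Write $B_k^0,A_k,v_k$ for the quantities attached to $\theta_k^0$.
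\begin{itemize}
\item[(i)] For each $k$, $\rho(B_k^0)<r$, and no equivalent of $B_k^0$ has spectral radius exactly $r$.
\item[(ii)] The centers $v_k$ are distinct, and so are the $L2^p$ vectors $A_k^\top s$ with $s\in\{-1,1\}^p$.
\end{itemize}
\end{assumption}

These conditions hold for Lebesgue almost all parameters with $\rho(B_k^0)<r$, and (ii) is automatic when $L=1$. The true mean coefficient at $x$ is the smooth function
\[
B^0(x)=\sum_{k=1}^Lw_k^0(x)B_k^0,\qquad w_k^0(x)=\frac{w_k^0N(x\mid\Psi_k^0)}{\sum_{k'}w_{k'}^0N(x\mid\Psi_{k'}^0)} .
\]

For $\theta$ with $\rho(B)<r$, define probabilities on the admissible permutations by
\begin{equation}\label{eq:beta}
\beta_\pi(\theta)\ \propto\ u(B^\pi)\prod_{j=1}^p|d_j|^{2a_\sigma-p-1}\exp\Big\{-\frac{M_{\pi(j)}^2}{2\lambda d_j^2}-\frac{b_\sigma d_j^2}{\sigma_{\pi(j)}}\Big\}.
\end{equation}
Put $\overline\varphi(\theta)=\sum_\pi\beta_\pi(\theta)\varphi(B^\pi)$, and in particular $\overline B(\theta)=\sum_\pi\beta_\pi(\theta)B^\pi$.

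\begin{theorem}\label{thm:limit}
Suppose Assumptions~\ref{as:prior} and~\ref{as:truth} hold. Let $\mathcal X\subset\R^q$ be compact, and let $\varphi$ be a continuous real function with $|\varphi(B)|\le1+\|B\|$. Then
\[
\sup_{x\in\mathcal X}\Big|\widehat\varphi_n(x)-\sum_{k=1}^Lw_k^0(x)\,\overline\varphi(\theta_k^0)\Big|\longrightarrow0\quad\text{in probability}.
\]
In particular, $\widehat B_n(x)\to B^\infty(x):=\sum_kw_k^0(x)\overline B(\theta_k^0)$ in probability, uniformly on $\mathcal X$.
\end{theorem}

The proof is in Appendix~\ref{app:limit}. The weights \eqref{eq:beta} reflect the familiar fact that data do not update the prior within an unidentified class \citep{poirier}. The main work is to show that the posterior finds the right classes. Densities alone cannot force this, because
\[
\frac1{1+t^2}=\frac1{1+t^2/4}\Big(\frac14+\frac34\cdot\frac1{1+t^2}\Big)
\]
expresses a standard Laplace law as a location mixture of Laplace laws of half the scale. We show that in any mixture of $K$ components, a component at a fixed distance from all the true ones has weight at most $CK^{2L}$ times the $L^1$ error of the mixture. The posterior effectively uses only $\log^2n$ components, so such components disappear. A second argument, based on \eqref{eq:det}, shows that rare clusters with very large coefficients do not affect the mean.

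\begin{corollary}\label{cor:cons}
Under Assumptions~\ref{as:prior} and~\ref{as:truth}, suppose that each true graph has vertex-disjoint cycles, as is always the case for $p=2$. Then $\widehat B_n\to B^0$ in probability, uniformly on compact sets.
\end{corollary}

\begin{proof}
We follow \citet[Theorem 6]{lacerda}. The matrix $B_k^0$ is block triangular, and its diagonal blocks are single vertices or cycles whose coefficient products have modulus less than one. An admissible $\pi\ne\mathrm{id}$ preserves the blocks and reverses at least one cycle, which inverts its product. Thus $\rho((B_k^0)^\pi)>1$, and $\overline B(\theta_k^0)=B_k^0$.
\end{proof}

\section{Networks with Unstable Limits}\label{sec:examples}

\subsection{Three Genes and a General Coefficient Prior}

For $t\ge4$, let
\begin{equation}\label{eq:three}
I-B_t=\begin{pmatrix}1&-t&1\\1&1&t\\t^{-2}&1&1\end{pmatrix},\qquad
I-B_t'=\begin{pmatrix}1&1&t\\t^{-2}&1&1\\1&-t&1\end{pmatrix}.
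\end{equation}
The two matrices displayed have the same rows, and both $B_t$ and $B_t'$ have eigenvalues $0$ and $\pm1/t$. For $p>3$, we append isolated genes.

\begin{theorem}\label{thm:three}
Let $p\ge3$, let $u$ satisfy Assumption~\ref{as:prior}, and let $t\ge4/r$.
\begin{itemize}
\item[(i)] There is a parameter $\theta=(B,M,\sigma)$ satisfying Assumption~\ref{as:truth}(i) such that
\[
\rho(B)=1/t\qquad\text{and}\qquad\rho(\overline B(\theta))\ge t/3 .
\]
Under the SSS prior, one may take $B=B_t$ with any $M$ and $\sigma$, and then $\overline B(\theta)=(B_t+B_t')/2$.
\item[(ii)] This $\theta$ has a neighborhood with the following property. If Assumption~\ref{as:truth} holds with all $\theta_k^0$ in the neighborhood, then $\rho(B^0(x))\le2/t$ for every $x$, while for every compact $\mathcal X$,
\[
\Pr\Big\{\inf_{x\in\mathcal X}\rho(\widehat B_n(x))\ge t/4\Big\}\longrightarrow1 .
\]
\end{itemize}
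\end{theorem}

The proof is in Appendix~\ref{app:three}. For example, under the SSS prior the constant network $B_4$ has spectral radius $1/4$, and its estimate converges at every location to a matrix of spectral radius at least $4/3$. By Corollary~\ref{cor:cons}, three is the smallest number of genes for which this can happen.

The limit is also far from the stable set. As $t\to\infty$, the matrix $(B_t+B_t')/(2t)$ converges to a matrix with eigenvalues $\pm\mathrm i/2$. By continuity of $\rho$, the distance from $(B_t+B_t')/2$ to the stable matrices is at least a constant times $t$ for large $t$. This is the order of $\|B_t\|$ itself.

\subsection{Many Genes and Unit Coefficients}

The failure does not require large coefficients. Take genes $1,2,3,4$ and two stacks of layers $U_1,\dots,U_D$ and $V_1,\dots,V_D$, with $m$ genes in each layer, where $D,m\ge2$. Put $U_0=\{2\}$, $V_0=\{3\}$ and $y_S=\sum_{j\in S}y_j$. Define $B$ by letting the rows of $(I-B)y$ be
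\begin{equation}\label{eq:unit}
\begin{aligned}
&\text{row }1:\ y_1+y_3-y_{U_D},&\qquad&\text{row }2:\ y_1+y_2+y_4+y_{V_D},\\
&\text{row }3:\ y_2+y_3,&&\text{row }4:\ y_4-y_3,\\
&\text{row }j\in U_i:\ y_j-y_{U_{i-1}},&&\text{row }j\in V_i:\ y_j-y_{V_{i-1}}\qquad(1\le i\le D).
\end{aligned}
\end{equation}
Any remaining genes are isolated. The feedback through one stack cancels the feedback through the other, and no cycle visits both. Averaging $B$ with its one other stable equivalent creates cycles that do.

\begin{theorem}\label{thm:unit}
Use the SSS prior.
\begin{itemize}
\item[(i)] For every sufficiently large $p$, there is a nilpotent $p\times p$ matrix $B$ of the form \eqref{eq:unit}, with entries in $\{-1,0,1\}$, such that every $\theta=(B,M,\sigma)$ satisfies Assumption~\ref{as:truth}(i) and
\[
\rho(\overline B(\theta))\ge\frac{p}{10\log p}.
\]
\item[(ii)] If Assumption~\ref{as:truth} holds and all $B_k^0$ have entries in $\{-1,0,1\}$, then $\rho(B^\infty(x))\le p-1$ for every $x$.
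\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:unit}. By Theorem~\ref{thm:limit} with $L=1$, the matrix $\overline B(\theta)$ in part (i) is the limit of $\widehat B_n(x)$ as $n\to\infty$ with $p$ fixed.

\section{Discussion}\label{sec:disc}

For finitely many clusters in general position, partition averaging recovers the equivalence class of each true network and then averages within the class. This is harmless when cycles are disjoint. With overlapping cycles it can destroy stability, and no stability margin or coefficient prior satisfying Assumption~\ref{as:prior} prevents this. A sampler confined to one posterior mode would hide the effect, but it would not be computing the posterior mean. Since Theorem~\ref{thm:limit} applies to all bounded continuous $\varphi$, it also identifies the limiting posterior predictive law of $B(x)$. That law is supported on finitely many stable matrices, including the true ones. Reporting these matrices separately would retain the equilibrium interpretation.

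Three questions remain. We have not treated data in which a different SEM operates at every location, where the number of components must grow faster than our argument allows. Theorem~\ref{thm:three} varies the coefficient prior but keeps the normal and inverse-gamma priors on $M$ and $\sigma$, and it does not cover priors restricted by cycle products as in \citet{backshift}. Finally, the two bounds in Theorem~\ref{thm:unit} differ by a factor of order $\log p$.

\begin{thebibliography}{99}\small
\bibitem[Bariletto et~al.(2026)]{bariletto} Bariletto, N., Le, D., Rinaldo, A., and Ho, N. (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.
\bibitem[Dai et~al.(2024)]{dai} Dai, H., Ng, I., Zheng, Y., Gao, Z., and Zhang, K. (2024). Local causal discovery with linear non-Gaussian cyclic models. \emph{AISTATS}. arXiv:2403.14843.
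\bibitem[Dawn and Ni(2025)]{dawn} Dawn, T. and Ni, Y. (2025). Spatially varying gene regulatory networks via Bayesian nonparametric covariate-dependent directed cyclic graphical models. arXiv:2512.11732.
\bibitem[Drton et~al.(2025)]{drton} Drton, M., Garrote-L\'opez, M., Nikov, N., Robeva, E., and Wang, Y.~S. (2025). Causal discovery for linear non-Gaussian models with disjoint cycles. arXiv:2507.10767.
\bibitem[Ferguson(1973)]{ferguson} Ferguson, T.~S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Annals of Statistics}, 1:209--230.
\bibitem[Gao and van der Vaart(2016)]{gao} Gao, F. and van der Vaart, A. (2016). Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures. \emph{Electronic Journal of Statistics}, 10:608--627.
\bibitem[Ghosal et~al.(2000)]{ggv} Ghosal, S., Ghosh, J.~K., and van der Vaart, A.~W. (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28:500--531.
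\bibitem[Lacerda et~al.(2008)]{lacerda} Lacerda, G., Spirtes, P., Ramsey, J., and Hoyer, P.~O. (2008). Discovering cyclic causal models by independent components analysis. \emph{UAI}, 366--374. arXiv:1206.3273.
\bibitem[Lindsay(1989)]{lindsay} Lindsay, B.~G. (1989). Moment matrices: applications in mixtures. \emph{Annals of Statistics}, 17:722--740.
\bibitem[Madaleno et~al.(2026)]{madaleno} Madaleno, F., Pereira, F.~C., and Markham, A. (2026). Coarsening linear non-Gaussian causal models with cycles. arXiv:2605.10163.
\bibitem[M\"uller et~al.(2011)]{muller} M\"uller, P., Quintana, F., and Rosner, G.~L. (2011). A product partition model with regression on covariates. \emph{Journal of Computational and Graphical Statistics}, 20:260--278.
\bibitem[Nguyen(2013)]{nguyen} Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. \emph{Annals of Statistics}, 41:370--400.
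\bibitem[Niu et~al.(2023)]{niu} Niu, Y., Ni, Y., Pati, D., and Mallick, B.~K. (2023). Covariate-assisted Bayesian graph learning for heterogeneous data. \emph{Journal of the American Statistical Association}.
\bibitem[Poirier(1998)]{poirier} Poirier, D.~J. (1998). Revising beliefs in nonidentified models. \emph{Econometric Theory}, 14:483--509.
\bibitem[Rothenh\"ausler et~al.(2015)]{backshift} Rothenh\"ausler, D., Heinze, C., Peters, J., and Meinshausen, N. (2015). backShift: learning causal cyclic graphs from unknown shift interventions. arXiv:1506.02494.
\bibitem[Sethuraman(1994)]{sethuraman} Sethuraman, J. (1994). A constructive definition of Dirichlet priors. \emph{Statistica Sinica}, 4:639--650.
\bibitem[Wu et~al.(2026)]{wu} Wu, Y., Wang, Y., Li, C., and Ye, C. (2026). Stable causal discovery via directed acyclic graph aggregation. arXiv:2605.18633.
\end{thebibliography}

\appendix
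\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

The proof uses four lemmas, all under Assumptions~\ref{as:prior} and~\ref{as:truth}. Positive constants $c,C$ may change from line to line and may depend on the prior and on $F_0$. Write $f_k=f_{\theta_k^0}$ and $f_0=\sum_kw_k^0f_k$.

\begin{lemma}\label{lem:class}
\begin{itemize}
\item[(a)] $f_{\theta'}=f_\theta$ if and only if $\theta'=\theta^\pi$ for an admissible $\pi$.
\item[(b)] Under the prior, the conditional law of $\theta$ given $f_\theta$ is $\sum_\pi\beta_\pi(\theta)\delta_{\theta^\pi}$.
\item[(c)] Let $\theta^0$ satisfy Assumption~\ref{as:truth}(i). Then so do all nearby parameters. If $\rho(B)<r$ and $\|f_\theta-f_{\theta^0}\|_1\to0$, then $B$ stays bounded and $\overline\varphi(\theta)\to\overline\varphi(\theta^0)$ for every continuous $\varphi$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) This is the Laplace case of the result of \citet{lacerda}. By \eqref{eq:f}, $\log f_\theta$ fails to be differentiable exactly on $p$ hyperplanes, whose common point is $v$. The jumps of its gradient across them determine the rows of $A$ up to order and sign. Once the order is chosen, $\theta$ is given by $\kappa_j=|A_{jj}|$, $W_{j\cdot}=A_{j\cdot}/A_{jj}$ and $M=Wv$.

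(b) The map $\theta\mapsto\theta^\pi$ acts row by row. In a row that is moved, it sends the pivot $d$ to $1/d$, divides the other $p-2$ free entries and the intercept by $d$, and divides the variance by $d^2$. Rows that are not moved have pivot one. The absolute Jacobian is therefore $J_\pi=\prod_j|d_j|^{-(p+3)}$.

Off a null set, these maps form a free action of the symmetric group, and by (a) its orbits are the level sets of $\theta\mapsto f_\theta$. Let $h$ be the prior density of $\theta$, and let $\mathcal D$ be a measurable set containing one point of each orbit. For $\psi\ge0$,
\[
\int\psi h\,d\theta=\int_{\mathcal D}\sum_\pi\psi(\theta^\pi)h(\theta^\pi)J_\pi(\theta)\,d\theta .
\]
Hence the conditional weights are proportional to $h(\theta^\pi)J_\pi(\theta)$, which gives \eqref{eq:beta}. By the chain rule, $\sum_\pi\beta_\pi(\theta)\delta_{\theta^\pi}$ is the same for equivalent parameters $\theta$.

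(c) Convergence of $f_\theta$ makes the laws of $v+A^{-1}Z$ tight, so $v$ and $A^{-1}$ stay bounded. Any limit point of $(v,A^{-1})$ gives the law $f_{\theta^0}$, and in particular its matrix is invertible. By the proof of (a), $(A,v)$ converges to the pair attached to $\theta^0$, up to the order and signs of the rows. Thus $\theta$ has an equivalent $\widetilde\theta\to\theta^0$.

Now consider any $\widetilde\theta\to\theta^0$. If $\pi$ is admissible for $\theta^0$, then $\widetilde\theta^\pi\to(\theta^0)^\pi$. The limiting spectral radius is not $r$, so the unnormalized weight in \eqref{eq:beta} converges. If $\pi$ is admissible for $\widetilde\theta$ but not for $\theta^0$, its product of pivots tends to zero. Then \eqref{eq:det} and \eqref{eq:detpi} give $\rho(\widetilde B^\pi)>1$ eventually. The identity has positive weight at $\theta^0$, so all the assertions follow.
\end{proof}

The next lemma is the main step. It uses a squared polynomial that vanishes on the true components, a device familiar from the method of moments \citep{lindsay}. We apply it on short segments along which every component is an exponential function.

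\begin{lemma}\label{lem:inverse}
For every $\delta>0$ there is $C_\delta$ with the following property. Let $f=\sum_{\ell=1}^Kw_\ell f_{\theta_\ell}$, with arbitrary $K\ge1$, weights $w_\ell\ge0$ and parameters $\theta_\ell$. If $\min_k\|f_{\theta_\ell}-f_k\|_1\ge\delta$, then
\[
w_\ell\le C_\delta K^{2L}\|f-f_0\|_1 .
\]
\end{lemma}

\begin{proof}
In this proof, constants may depend on $\delta$. Call $\theta$ \emph{distant} if $\min_k\|f_\theta-f_k\|_1\ge\delta$. Off $p$ hyperplanes, the score of $f_\theta$ is
\[
g_\theta(y)=\nabla\log f_\theta(y)=-A^\top\sgn\{A(y-v)\}.
\]
Let $g_k$ be the score of $f_k$, and put $\Delta_\theta(y)=\min_k\|g_\theta(y)-g_k(y)\|$. Write $P_\theta$ for the law with density $f_\theta$.

\medskip\noindent\underline{Step 1.} \emph{There is $\gamma>0$ such that $P_\theta(\Delta_\theta\ge\gamma)\ge\gamma$ for every distant $\theta$.}

Otherwise there are distant $\theta^{(i)}$ with $\Delta_{\theta^{(i)}}(v^{(i)}+U^{(i)})\to0$ in probability, where $U^{(i)}=(A^{(i)})^{-1}Z$. On the event $\sgn Z=s$, which has probability $2^{-p}$, the score is $-A^{(i)\top}s$. After passing to a subsequence, there are therefore $k(s)$ and $\tau(s)\in\{-1,1\}^p$ such that $A^{(i)\top}s\to A_{k(s)}^\top\tau(s)$ for every $s$. In particular, $A^{(i)}$ converges to some $A^*$. Assumption~\ref{as:truth}(ii) gives $k(-s)=k(s)$ and $\tau(-s)=-\tau(s)$.

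Fix $s$, and write $k=k(s)$ and $\tau=\tau(s)$. The true score values are finitely many and distinct, and $Z$ is symmetric. Hence, conditionally on $\sgn Z=s$, with probability tending to one,
\[
\sgn\{A_k(v^{(i)}-v_k+U^{(i)})\}=\tau,\qquad \sgn\{A_k(v^{(i)}-v_k-U^{(i)})\}=-\tau .
\]
These relations say that $\tau_j(A_kU^{(i)})_j>|(A_k(v^{(i)}-v_k))_j|$ for every $j$. Summing over $j$ and using $\tau^\top A_k=s^\top A^*$ gives
\begin{equation}\label{eq:cone}
\|A_k(v^{(i)}-v_k)\|_1\le\|A_kU^{(i)}\|_1=\|Z\|_1+s^\top(A^*-A^{(i)})U^{(i)} .
\end{equation}
For large $i$, the last term is at most $\|A_kU^{(i)}\|_1/2$ in absolute value. Both norms on the left are then at most $2\|Z\|_1$.

Since $\|Z\|_1$ is arbitrarily small with positive conditional probability, $v^{(i)}\to v_k$. The centers are distinct, so $k$ does not depend on $s$. Also $U^{(i)}$ is tight, so $Z-A^*U^{(i)}\to0$ in probability, which forces $A^*$ to be invertible. Passing to the limit in \eqref{eq:cone} gives $\|A_k(A^*)^{-1}Z\|_1=\|Z\|_1$ almost surely. Thus $\|A_ky\|_1=\|A^*y\|_1$ for every $y$. By Scheff\'e's lemma, $f_{\theta^{(i)}}\to f_k$ in $L^1$, a contradiction.

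\medskip\noindent\underline{Step 2.} \emph{Choice of a direction.}

Let $\theta$ be distant and put $a=1+\|A\|$. Some sign vector $s$ has $\|A^\top s\|\ge\|A\|$, because the average of $\|A^\top s\|^2$ is the squared Frobenius norm. The true scores are bounded. So when $a$ exceeds a constant, $\Delta_\theta\ge a/2$ on an event of $P_\theta$-probability $2^{-p}$. For smaller $a$ we use Step 1. In both cases, $P_\theta(\Delta_\theta\ge ca)\ge c$.

Fix $L(p-1)+1$ unit vectors, any $p$ of which are linearly independent. There is $c'>0$ such that, for each $\xi\ne0$, at most $p-1$ of these vectors $e$ satisfy $|e^\top\xi|<c'\|\xi\|$. Apply this to the $L$ vectors $g_\theta(y)-g_k(y)$ and use the pigeonhole principle. We obtain a constant $c_1>0$, independent of $\theta$, and one of the fixed vectors $e$ such that the set of $y$ satisfying
\begin{equation}\label{eq:sep}
\min_k|e^\top\{g_\theta(y)-g_k(y)\}|\ge c_1a
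\end{equation}
has $P_\theta$-probability at least $c_1$.

\medskip\noindent\underline{Step 3.} \emph{Avoiding the hyperplanes.}

Take $\theta=\theta_\ell$. For a unit vector $b$, some coordinate of $A^{-\top}b$ has modulus at least $1/(\sqrt p\,a)$. Thus $b^\top Y$ has density at most $\sqrt p\,a/2$ under $P_\theta$. Consequently, $Y$ lies within distance $\epsilon$ of any given hyperplane with probability at most $\sqrt p\,a\epsilon$.

The components of $f$ and $f_0$ have at most $(K+L)p$ hyperplanes in total. Put $\epsilon=c_2/(Ka)$ with a sufficiently small constant $c_2\le1$. There is then a set $S$ with $P_\theta(S)\ge c_1/2$ such that every $y\in S$ satisfies \eqref{eq:sep}, and the segment from $y$ to $y+2L\epsilon e$ meets none of these hyperplanes.

\medskip\noindent\underline{Step 4.} \emph{Removing the true components.}

For $y\in S$, let
\[
Q_y(z)=\prod_{k=1}^L\big(z-\exp\{\epsilon e^\top g_k(y)\}\big)^2=\sum_{i=0}^{2L}b_i(y)z^i .
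\]
The coefficients $b_i(y)$ are bounded by a constant. Every component $f_{\theta'}$ of $f$ or $f_0$ is exponential on the segment, so
\[
\sum_ib_i(y)f_{\theta'}(y+i\epsilon e)=f_{\theta'}(y)\,Q_y\big(\exp\{\epsilon e^\top g_{\theta'}(y)\}\big).
\]
The right side is zero for a true component and nonnegative for every component. For $\theta'=\theta_\ell$, all exponents are bounded because $\epsilon a\le1$. By \eqref{eq:sep} and the mean value theorem, the value of $Q_y$ is then at least $c(\epsilon a)^{2L}=c\,c_2^{2L}K^{-2L}$. Therefore
\[
\sum_ib_i(y)(f-f_0)(y+i\epsilon e)\ge cK^{-2L}w_\ell f_{\theta_\ell}(y),\qquad y\in S .
\]
Integrating over $S$ proves the lemma.
\end{proof}

From now on, $n$ is large and $K=\lceil\log^2n\rceil$. A sequence is \emph{negligible} if it is $O(n^{-b})$ for every $b>0$. Let $\Pp,\E$ refer to the joint Bayesian model for parameters, partition and data, and let $\Pp_0,\E_0$ refer to sampling from $F_0$. Put $R=\Lambda^{-1/2}$, so that $N(x\mid\Psi)$ is a constant less than one times $\det R\,\exp(-\|Rx-R\mu\|^2/2)$. Let $\mathcal G_n$ be the event that
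\begin{itemize}
\item[(G1)] $\sum_{\ell>K}w_\ell\le1/n$;
\item[(G2)] for each of the first $K$ atoms, $\|B\|\le\exp(K)$ and $\|M\|,\|\kappa\|,\|R\|,\|R\mu\|\le\log n$;
\item[(G3)] $\|F_G-F_0\|_1\le n^{-1/4}$.
\end{itemize}
The next lemma follows the prior mass and testing method of \citet{ggv}.

\begin{lemma}\label{lem:contract}
There are a constant $C_0$ and events $\Omega_n$, determined by the data, such that $\Pp_0(\Omega_n)\to1$, $\max_i\|O_i\|\le K$ on $\Omega_n$, and $\Pp(\Omega_n\cap\mathcal G_n^c)$ is negligible. Moreover, every nonnegative random variable $T$ of the joint model satisfies
\begin{equation}\label{eq:transfer}
\E_0[1_{\Omega_n}\E_nT]\le n^{C_0}\,\E[1_{\Omega_n}T].
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal O=\{o:\|o\|\le K\}$. The $F_0$-probability of $\mathcal O^c$ is negligible.

Consider the prior event that $w_k\ge(1-1/n)w_k^0$ and that $\vartheta_k$ is within $n^{-2}$ of $(\theta_k^0,\Psi_k^0)$ for all $k\le L$. It has probability at least $n^{-C}$. Indeed, the density of $H$ is bounded below near the true parameters, and it suffices that the first $L$ stick-breaking fractions lie within $c/n$ of those of $(w_k^0)$. Near the true parameters, $\log F_\vartheta(o)$ is Lipschitz in $\vartheta$ with constant $CK^2$ for $o\in\mathcal O$. On this event, therefore, $F_G\ge(1-1/n)^2F_0$ on $\mathcal O$. It follows that
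\[
\int\prod_iF_G(O_i)\,d\Pp(G)\ge n^{-C_0}\prod_iF_0(O_i)
\]
whenever all $O_i$ lie in $\mathcal O$. This gives \eqref{eq:transfer} for any $\Omega_n$ on which they do.

The probability that (G1) or (G2) fails is negligible. This follows from $\E\sum_{\ell>K}w_\ell=\{\alpha/(1+\alpha)\}^K$, the finite mean of $\|B\|$, and the sub-Gaussian tails of $\|M\|,\|\kappa\|,\|R\|$ and $\|R\mu\|$.

Under (G2), the coordinates $(w,B,M,\kappa,R,R\mu)$ of the first $K$ atoms lie in a cube of dimension $O(K)$ and side $2\exp(K)$. On $\mathcal O$, the function $\sum_{\ell\le K}w_\ell F_{\vartheta_\ell}$ is Lipschitz in these coordinates with constant $\exp(CK)$. We can therefore divide the set where (G1) and (G2) hold but (G3) fails into $\exp(O(K^2))$ cells, with $\int_{\mathcal O}|F_G-F_{G'}|\le3/n$ for $G,G'$ in the same cell.

Choose one $G'$ in each cell and put $S=\mathcal O\cap\{F_0>F_{G'}\}$. For every $G$ in that cell,
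\[
\int_S(F_0-F_G)\ge\tfrac12n^{-1/4}-\int_{\mathcal O^c}F_0-\frac3n\ge\tfrac13n^{-1/4}.
\]
Let $\Omega_n$ be the event that all $O_i$ lie in $\mathcal O$ and that each of these sets $S$ has empirical frequency at least $\int_SF_0-n^{-1/4}/6$. Hoeffding's inequality and a union bound give $\Pp_0(\Omega_n)\to1$. Hoeffding's inequality also gives $\Pp(\Omega_n\mid G)\le\exp(-\sqrt n/18)$ for $G$ in any cell. This proves the lemma.
\end{proof}

\begin{lemma}\label{lem:ui}
Let $\Phi(\vartheta)=(1+\|B\|)\det R$. Then $\E_n\int\Phi\,1\{\Phi>n^{1/8}\}\,dG\to0$ in $\Pp_0$-probability.
\end{lemma}

\begin{proof}
Write $\Phi_n=\Phi\,1\{\Phi>n^{1/8}\}$. Let $S$ range over the clusters of the sample, with parameters $\vartheta_S$. Given these and the data, $G$ has mean $(\alpha H+\sum_S|S|\delta_{\vartheta_S})/(\alpha+n)$ \citep{ferguson}. Since $\int\Phi\,dH<\infty$, it suffices to control the posterior mean of $n^{-1}\sum_S|S|\Phi_n(\vartheta_S)$. Fix an integer $m_0\ge9p(C_0+1)$.

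\medskip\noindent\underline{Clusters with $|S|\ge m_0$.}
Let $T$ be their contribution. Given the partition, $\vartheta_S$ has law $H$, and the observations in $S$ are independent given $\vartheta_S$. As $\sum_S|S|=n$,
\[
\E[1_{\Omega_n}T]\le\int\Phi_n(\vartheta)\,P_\theta(\|Y\|\le K)^{m_0}\,dH .
\]
The part of this integral where $\|\kappa\|>\log n$ or $\|R\|>\log n$ is negligible, because $B$ has finite mean and is independent of $(\kappa,R)$.

On the remaining part, $\Phi_n>0$ implies $\|W\|\ge n^{1/9}$. By \eqref{eq:det}, the smallest singular value of $W$ satisfies $s_{\min}\le(2^pn^{-1/9})^{1/(p-1)}$. Choose a unit vector $b$ with $\|W^\top b\|=s_{\min}$. If $\|Y\|\le K$, then $|b^\top(M+E)|\le s_{\min}K$. The density of $b^\top E$ is at most $\sqrt p\,(\log n)/2$. Hence
\[
P_\theta(\|Y\|\le K)\le\sqrt p\,s_{\min}K\log n\le n^{-1/(9p)} .
\]
Thus $\E[1_{\Omega_n}T]=O(n^{-C_0-1})$, and \eqref{eq:transfer} gives $\E_nT\to0$ in probability.

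\medskip\noindent\underline{Clusters with $|S|<m_0$.}
Given the partition and the data, the mean of $\Phi(\vartheta_S)$ is
\[
\frac{\int\Phi\prod_{i\in S}F_\vartheta(O_i)\,dH}{\int\prod_{i\in S}F_\vartheta(O_i)\,dH}.
\]
By \eqref{eq:det}, $F_\vartheta\le\det R\prod_j\kappa_j$. This bound is independent of $B$ and has moments of all orders, so the numerator is at most a constant.

In the denominator, restrict to $\|B\|\le1/2$, $\|M\|\le1$, $\|R\mu\|\le1$, and all $\sigma_j$ and all eigenvalues of $\Lambda$ in $[K^2,2K^2]$. This set has $H$-mass at least $K^{-C}$, and on it $F_\vartheta(o)\ge K^{-C}$ for $\|o\|\le K$. On $\Omega_n$, the ratio is therefore at most $K^C$, after enlarging $C$.

These clusters thus contribute at most $m_0K^C\E_n[N_n]/n$, where $N_n\le n$ is the number of clusters. Under $\Pp$, $N_n$ is a sum of independent Bernoulli variables with means $\alpha/(\alpha+i-1)$. So $\E\exp(N_n)\le n^C$, and $\Pp(N_n>K)$ is negligible. By \eqref{eq:transfer}, $\E_nN_n\le K+o_{\Pp_0}(1)$, and the contribution tends to zero.
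\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Put $m_k^0(x)=w_k^0N(x\mid\Psi_k^0)$. We show that the numerator of \eqref{eq:est} converges in probability to $\sum_km_k^0(x)\overline\varphi(\theta_k^0)$, uniformly in $x\in\R^q$. The case $\varphi=1$ then handles the denominator, whose limit is bounded away from zero on $\mathcal X$.

Fix a small $\delta>0$. Let $\mathcal U_k=\{\theta:\rho(B)<r,\ \|f_\theta-f_k\|_1<\delta\}$ and $\mathcal U=\bigcup_k\mathcal U_k$. The sets $\mathcal U_k$ are disjoint. By Lemma~\ref{lem:class}(c), $B$ is bounded on $\mathcal U$, and $|\overline\varphi(\theta)-\overline\varphi(\theta_k^0)|\le\zeta(\delta)$ on $\mathcal U_k$, where $\zeta(\delta)\to0$ as $\delta\to0$.

Let $\widetilde\varphi(\theta)$ equal $\overline\varphi(\theta)$ on $\mathcal U$ and $\varphi(B)$ elsewhere. Almost surely, the likelihood and the event $\theta_\ell\in\mathcal U$ depend on $\theta_\ell$ only through $f_{\theta_\ell}$. Applying Lemma~\ref{lem:class}(b) to each atom in Bayes' formula shows that the numerator equals $\E_n\int\widetilde\varphi(\theta)N(x\mid\Psi)\,dG$. The integrand is bounded in absolute value by $C\Phi$, uniformly in $x$.

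Let $G_K=\sum_{\ell\le K}w_\ell\delta_{\vartheta_\ell}$. On $\mathcal G_n$, let $G^*$ be the restriction of $G_K$ to $\{\theta\in\mathcal U\}$, and off $\mathcal G_n$ let $G^*=0$. On $\mathcal G_n$ we have $\|F_{G_K}-F_0\|_1\le2n^{-1/4}$. Lemma~\ref{lem:inverse}, applied to the marginal densities of $Y$, gives
\begin{equation}\label{eq:bad}
G_K(\theta\notin\mathcal U)\le2C_\delta K^{2L+1}n^{-1/4}.
\end{equation}
By (G1), \eqref{eq:bad} and Lemma~\ref{lem:contract}, the total mass of the positive measure $G-G^*$ has posterior mean $o_{\Pp_0}(n^{-1/8})$. Together with Lemma~\ref{lem:ui}, this gives $\E_n\int\Phi\,d(G-G^*)\to0$ in probability. We may therefore replace $G$ by $G^*$ in the numerator.

Now work on $\mathcal G_n$. The function $\mathcal E(x)=\int|F_{G_K}(x,y)-F_0(x,y)|\,dy$ has integral at most $2n^{-1/4}$. By (G2), it is Lipschitz with constant $C\log^{q+1}n$. Hence $\sup_x\mathcal E(x)=o(1)$, uniformly on $\mathcal G_n$. By (G2) and \eqref{eq:bad}, $\int_{\theta\notin\mathcal U}N(x\mid\Psi)\,dG_K$ is also uniformly $o(1)$. Put $m_k(x)=\int_{\theta\in\mathcal U_k}N(x\mid\Psi)\,dG_K$. Then $\sum_km_k\le\sum_km_k^0+\mathcal E\le C$, and so
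\[
\Big\|\sum_k\{m_k(x)-m_k^0(x)\}f_k\Big\|_1\le C\delta+o(1).
\]
The $f_k$ are linearly independent, since on a small open set they are exponential functions with distinct gradients of their logarithms. It follows that $\max_k\sup_x|m_k(x)-m_k^0(x)|\le C\delta+o(1)$, with $C$ independent of $\delta$. Uniformly on $\mathcal G_n$, therefore,
\[
\sup_x\Big|\int\widetilde\varphi(\theta)N(x\mid\Psi)\,dG^*-\sum_km_k^0(x)\overline\varphi(\theta_k^0)\Big|\le C\{\delta+\zeta(\delta)\}+o(1).
\]
The posterior probability of $\mathcal G_n$ tends to one. Letting $n\to\infty$ and then $\delta\to0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}\label{app:three}

\begin{proof}
(i) Admissible permutations fix isolated genes, so it suffices to examine the $3\times3$ block. A $3\times3$ matrix $B$ with zero diagonal has characteristic polynomial
\[
z^3-z\sum_{i<j}B_{ij}B_{ji}-(B_{12}B_{23}B_{31}+B_{13}B_{32}B_{21}).
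\]
For both $B_t$ and $B_t'$ this is $z^3-t^{-2}z$. They correspond to the row orders $(1,2,3)$ and $(2,3,1)$, and $\det(I-B_t)=1-t^{-2}>0$.

The other four row orders give spectral radius greater than one. The orders $(3,1,2)$, $(1,3,2)$ and $(3,2,1)$ have $\varepsilon_\pi=-1$, $-t$ and $-t^{-2}$, respectively, so \eqref{eq:det} and \eqref{eq:detpi} apply. For $(2,1,3)$,
\[
I-B_t^\pi=\begin{pmatrix}1&1&t\\-1/t&1&-1/t\\t^{-2}&1&1\end{pmatrix},\qquad\det B_t^\pi=1+t^{-3}>1 .
\]
As $1/t<r\le1$, Assumption~\ref{as:truth}(i) holds, and only $B_t$ and $B_t'$ receive weight in \eqref{eq:beta}.

Let $C_t=(B_t+B_t')/2$. From \eqref{eq:three}, $\tr B_t^2=\tr(B_t')^2=2t^{-2}$ and $\tr(B_tB_t')=3-t^2$. Thus $\tr C_t^2=t^{-2}+(3-t^2)/2$. Since $C_t$ has at most three nonzero eigenvalues and $t\ge4$,
\[
\rho(C_t)^2\ge\frac{|\tr C_t^2|}3\ge\frac{t^2-4}6\ge\frac{t^2}9 .
\]
It remains to make the two weights equal.

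Under the SSS prior, $u(B_t)=u(B_t')$ by Proposition~\ref{prop:sss}, and all pivots of both orders equal one. So the weights are equal for every $M$ and $\sigma$.

For a general $u$, let $\Gamma=\diag(1,2,1,\dots,1)$, $B=\Gamma B_t\Gamma^{-1}$ and $M=0$. Then $B^\pi=\Gamma B_t^\pi\Gamma^{-1}$ for every admissible $\pi$, so the spectral statements above are unchanged. The order $(2,3,1)$ now has pivots $2,\frac12,1$. By \eqref{eq:beta}, the logarithm of the ratio of its weight to that of the identity is
\[
\log\frac{u(\Gamma B_t'\Gamma^{-1})}{u(\Gamma B_t\Gamma^{-1})}-\frac{3b_\sigma}{\sigma_2}+\frac{3b_\sigma}{4\sigma_3}.
\]
This takes every real value as $\sigma_2$ and $\sigma_3$ vary. Choosing the value zero gives $\overline B(\theta)=\Gamma C_t\Gamma^{-1}$.

(ii) Choose a ball about $B$ on which $\rho\le2/t$, and a ball about $\overline B(\theta)$, of radius $2\epsilon$ say, on which $\rho\ge t/4$. By Lemma~\ref{lem:class}(c), every $\theta'$ near $\theta$ has its coefficient matrix in the first ball and satisfies $\|\overline B(\theta')-\overline B(\theta)\|\le\epsilon$. By convexity, $B^0(x)$ lies in the first ball and $\|B^\infty(x)-\overline B(\theta)\|\le\epsilon$ for every $x$. By Theorem~\ref{thm:limit}, with probability tending to one, $\widehat B_n(x)$ lies in the second ball for all $x\in\mathcal X$.
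\end{proof}

\subsection{Proof of Theorem~\ref{thm:unit}}\label{app:unit}

\begin{proof}
(i) We use the following fact. If $\det(I-zC)$ has degree $d\ge1$ and leading coefficient $b$, then $C$ has exactly $d$ nonzero eigenvalues, their product has modulus $|b|$, and so $\rho(C)\ge|b|^{1/d}$.

Let $B$ be given by \eqref{eq:unit}, and let $B'$ be the equivalent that places the first three rows in the order $(2,3,1)$. All its pivots equal one. Put
\[
T=m^D,\qquad a(z)=-Tz^{D+1},\qquad b(z)=z^2+Tz^{D+1}.
\]
The genes other than $1,2,3$ span an acyclic graph, and their rows are the same in $B$ and $B'$. Their block of $I-zB$ has determinant one. Eliminating them from $I-zB$ and $I-zB'$ leaves the Schur complements
\begin{equation}\label{eq:schur}
\begin{pmatrix}1&a&z\\z&1&b\\0&z&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&z&b\\0&1&z\\z&a&1\end{pmatrix}.
\end{equation}
Both have determinant $1-z(a+b)+z^3=1$. Hence $B$ and $B'$ are nilpotent.

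Next we show that every other equivalent has spectral radius greater than one. Admissible permutations correspond to collections of vertex-disjoint directed cycles. Every cycle of $B$ passes through gene $2$, so each admissible $\pi\ne\mathrm{id}$ is a single cycle. The complete list is
\[
\begin{array}{lcc}
\text{cycle}&\text{number}&\varepsilon_\pi\\\hline
2\to3\to1\to2&1&+1\\
2\to3\to4\to2&1&-1\\
2\to U_1\to\dots\to U_D\to1\to2&T&+1\\
2\to3\to V_1\to\dots\to V_D\to2&T&-1
\end{array}
\]
The first line gives $B'$. The second and fourth give $\rho(B^\pi)>1$ by \eqref{eq:det} and \eqref{eq:detpi}. For $\pi$ in the third line, the Leibniz formula gives
\[
\det(I-zB^\pi)=\sum_{\pi'\text{ admissible}}\varepsilon_{\pi'}\,z^{\#\{j:\,\pi'(j)\ne\pi(j)\}} .
\]
The exponent is $2D+3$ for each $\pi'$ in the fourth line. It is $D+2$ for the identity and the first line, $D+4$ for the second line, and at most $2D+1$ for the third. Since $D\ge2$, the leading coefficient is $-T$, and so $\rho(B^\pi)>1$.

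Thus Assumption~\ref{as:truth}(i) holds, and only $B$ and $B'$ receive weight. Their off-diagonal entries are rearrangements of each other and their pivots equal one. Proposition~\ref{prop:sss} and \eqref{eq:beta} give $\overline B(\theta)=(B+B')/2$ for every $M$ and $\sigma$.

The Schur complement of $I-z\overline B(\theta)$ is the average of the two matrices in \eqref{eq:schur}. With $c_1=z/2$, $c_2=(z+a)/2$ and $c_3=(z+b)/2$, we obtain
\[
\det\{I-z\overline B(\theta)\}=1-c_1c_2-c_1c_3-c_2c_3+2c_1c_2c_3 .
\]
This polynomial has degree $2D+3$ and leading coefficient $-T^2/4$. Therefore
\[
\rho(\overline B(\theta))\ge(m^{2D}/4)^{1/(2D+3)}=m\,(4m^3)^{-1/(2D+3)} .
\]
The construction uses $4+2Dm$ genes. Take $D=\lceil\log p\rceil$ and $m=\lfloor(p-4)/(2D)\rfloor$. Then $4m^3\le p^3$, so the last bound is at least $m\exp(-3/2)$. Since $2\exp(3/2)<9$, this exceeds $p/(10\log p)$ for large $p$.

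(ii) All pivots of an admissible permutation are $\pm1$, so every equivalent of every $B_k^0$ has entries in $\{-1,0,1\}$. The matrix $B^\infty(x)$ is a convex combination of these equivalents. Its absolute row sums, and hence its spectral radius, are at most $p-1$.
\end{proof}

\end{document}
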